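# The Generalized Alternating Sinkhorn Algorithms: Sharp Complexity and Hard Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case number of iterations of the algorithms GAS-I and GAS-II of Fan, Wu and Wu for optimal production transport. We take $N$ factories, $N$ markets, costs in $[0,1]$ and total capacity one. The scalar equations are solved exactly, and the regularization parameter $\varepsilon$ is fixed during a run. Suppose some feasible plan keeps each factory away from its production limits by a fraction $\mu\ge0$ of its shipping capacity. If $\varepsilon\ln(N/\delta)\le 1/10$, marginal error $\delta$ takes $\Theta(\min\{N,\mu^{-\alpha},\delta^{-\alpha}\}/(\varepsilon\delta))$ iterations once the minimum exceeds an absolute constant. Here $\alpha=1$ for general capacities, and $\alpha=1/2$ for constant or rank-one capacities. We also determine the complexity of computing the optimal cost to accuracy $\tau$ with the best $\varepsilon$, for large $N$ and small $\tau\ln N$. When $\mu=0$, it is $\Theta(N^2/\tau^2)$ iterations for general capacities and $\Theta(\min\{N^2/\tau^2,\tau^{-4}\})$ for constant capacities. The classical Sinkhorn algorithm needs only $\tilde O(\tau^{-2})$.

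## 1. Introduction

The Sinkhorn algorithm is the standard solver for entropic Optimal Transport (OT), largely because its iteration count hardly depends on the size of the problem. For bounded costs, Altschuler, Weed and Rigollet [2] showed that $\tilde O(\varepsilon^{-1}\delta^{-2})$ iterations give $\ell^1$ marginal error $\delta$. Dvurechensky, Gasnikov and Kroshnin [4] improved this to $\tilde O(\varepsilon^{-1}\delta^{-1})$, which yields the optimal cost to accuracy $\tau$ in $\tilde O(\tau^{-2})$ iterations.

In logistics, routes have limited capacities [9] and factories can adjust their output. The Optimal Production Transport (OPT) model of Fan, Wu and Wu [6] includes both features. After their reductions, it reads

$$
W^*=\min_{\gamma}\sum_{i,j=1}^N C_{ij}\gamma_{ij}\quad\text{s.t.}\quad \hat u_i\le\sum_j\gamma_{ij}\le\bar u_i,\quad \sum_i\gamma_{ij}=v_j,\quad 0\le\gamma_{ij}\le\eta_{ij}.\tag{1.1}
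$$

Building on the double regularization method [15], they propose two Generalized Alternating Sinkhorn algorithms, GAS-I and GAS-II, with $O(N^2)$ work per iteration. For GAS-II they give a bound of $O(\sqrt N LR/\delta)$ iterations for an $\ell^2$ residual $\delta$. Here $L$ bounds a Hessian, and $R$ contains $\ln c$, where $\gamma_{ij}\ge\eta_{ij}/c$ is assumed throughout the run. The constant $c$ is not estimated, and no rate is given for GAS-I. This leaves open whether the guarantees of the classical algorithm extend to the OPT model.

In this paper, we show that they do not, and we find the exact loss. It depends on the structure of the capacities and on the production margin $\mu$ defined in Section 2.

| | Marginal error $\delta$ | Cost error $\tau$ |
|---|---|---|
| Classical Sinkhorn [4] | $\tilde O(1/(\varepsilon\delta))$ | $\tilde O(\tau^{-2})$ |
| GAS, constant or rank-one $\eta$ | $\Theta(\min\{N,\mu^{-1/2},\delta^{-1/2}\}/(\varepsilon\delta))$ | $\Theta(\min\{N^2,\mu^{-1},\tau^{-2}\}/\tau^2)$ |
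| GAS, general $\eta$ | $\Theta(\min\{N,\mu^{-1},\delta^{-1}\}/(\varepsilon\delta))$ | $\Theta(\min\{N^2,\mu^{-2}\}/\tau^2)$ |

The GAS entries assume normalized data and exact scalar solves. They require $\varepsilon\ln(N/\delta)$, respectively $\tau\ln N$, to be small, and the lower bounds require the minima to exceed an absolute constant. In particular, the $\delta^{-2}$ rate, which can be improved in classical OT, is the true dimension-free rate under general capacities. With no margin, an accurate cost can take order $N^4/\tau^2$ operations.

Two difficulties must be overcome. (1) With capacities, dual potentials are not bounded in terms of the costs, and an optimal potential need not exist. (2) A lower bound must control a nonlinear iteration for a long time from its prescribed starting point.

For (1), we compress a potential by keeping only the neighborhoods of a few of its quantiles. A positive margin makes compression profitable, and this gives exponential tail bounds along the whole run. For (2), we join two large groups of factories by a chain of small groups. A small flow must cross the whole chain, which forces the potentials of its ends far apart. However, the ends move very slowly.

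Several recent works are related. Tang et al. [12] extend the analysis of [2] to a Sinkhorn-type method with extra constraints. Peyré [10] obtains rates for Bregman projections from bounds on the primal and dual iterates. Wang [13, 14] treats classical Sinkhorn with forbidden routes, with constants that depend on the instance. He [7, 8] proves dimension-dependent lower bounds for classical matrix scaling, using kernels with a large dynamic range. In our instances the costs stay in $[0,1]$, and the loss is caused by the capacities.

We use the switching argument of [4] and the comparison of two runs from [13, Lemma 3.3]. Approximate dual minimizers of small norm appear for matrix scaling in [1, 13]. The counting behind the exponent $1/2$ resembles the layering argument of Even and Tarjan [5].

Section 2 describes the model and the algorithms. Section 3 states the main theorems and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 applies the results to the setting of [6], and Section 6 concludes.

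## 2. The OPT Model and the GAS Algorithms

We write $\|\cdot\|$ for the maximum norm, and $a\lesssim b$ when $a$ is at most an absolute constant times $b$.

### 2.1. Instances

Let $N\ge2$ and $m_i=\sum_{j=1}^N\eta_{ij}$. An *instance* is a feasible problem (1.1) with $C_{ij}\in[0,1]$, $\eta_{ij}>0$, $\sum_i m_i=1$, and

$$
0\le\hat u_i<\bar u_i\le m_i,\qquad 0<v_j<\sum_i\eta_{ij},\qquad \sum_i\hat u_i<\sum_jv_j<\sum_i\bar u_i .
$$

These inequalities ensure that all the scalar equations below have roots. The algorithms are invariant under a common scaling of the masses, so the normalization means that errors are measured relative to the total capacity. Our hard instances have total demand at least $1/32$, so the lower bounds also hold relative to the demand.

An instance has *margin* $\mu\in[0,1/2]$ if some feasible plan $\bar\gamma$ satisfies

$$
\hat u_i+\mu m_i\le\sum_{j=1}^N\bar\gamma_{ij}\le\bar u_i-\mu m_i\qquad\text{for all }i.\tag{2.1}
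$$

Every instance has margin $0$. Let $\mathcal C_1(N,\mu)$ be the class of instances with margin $\mu$. Let $\mathcal C_{1/2}(N,\mu)$ be its subclass with rank-one capacities $\eta_{ij}=m_ib_j$, where $\sum_j b_j=1$.

### 2.2. Algorithms

As in partial transport [3], we add a column $j=0$. It holds the idle production $\gamma_{i0}=\bar u_i-\sum_{j\ge1}\gamma_{ij}$, and its data are

$$
\eta_{i0}=\bar u_i-\hat u_i,\qquad C_{i0}=0,\qquad v_0=\sum_i\bar u_i-\sum_{j\ge1}v_j .
$$

Then (1.1) has fixed row sums $\bar u_i$, fixed column sums $v_j$, and total capacity at most $2$. Let $\sigma(t)=1/(1+e^{-t})$. For a *potential* $\phi=(x,y)\in\mathbb R^N\times\mathbb R^{N+1}$, define

$$
\gamma_{ij}(\phi)=\eta_{ij}\,\sigma\Big(\frac{x_i-y_j-C_{ij}}{\varepsilon}\Big),
$$

$$
G(\phi)=\varepsilon\sum_{i,\;j\ge0}\eta_{ij}\ln\big(1+e^{(x_i-y_j-C_{ij})/\varepsilon}\big)-\sum_i\bar u_ix_i+\sum_{j\ge0}v_jy_j .
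$$

The function $G$ is convex and is unchanged when a constant is added to all coordinates. Its derivatives are the residuals

$$
\partial_{x_i}G=\sum_{j\ge0}\gamma_{ij}(\phi)-\bar u_i,\qquad \partial_{y_j}G=v_j-\sum_i\gamma_{ij}(\phi).
$$

An iteration of **GAS-II** minimizes $G$ over $x$ and then over $y$. **GAS-I** does the same but never changes $y_0$. Both start from $y_0=0$ and $y_j=\varepsilon\ln N$ for $j\ge1$. These are Algorithms I and II of [6] with exact root finding. The variables used there are $s_i=e^{x_i/\varepsilon}$ (called $\varsigma_i$ in GAS-I), $\psi_j=e^{-y_j/\varepsilon}$ and $T=e^{-y_0/\varepsilon}$. Every statement below holds for both algorithms.

Let $\phi^{(l)}$ be the potential after $l\ge1$ iterations. Its plan meets all demands and capacities. Let $W^{(l)}$ be the cost of this plan, put $g_i=\partial_{x_i}G(\phi^{(l)})$, and define

$$
\mathrm{viol}^{(l)}=\sum_i\operatorname{dist}\Big(\sum_{j\ge1}\gamma_{ij}(\phi^{(l)}),[\hat u_i,\bar u_i]\Big),\qquad r^{(l)}=\|\nabla G(\phi^{(l)})\|_1,\qquad \chi^{(l)}=\Big(\sum_i\frac{g_i^2}{m_i}\Big)^{1/2}.
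$$

The entries of $\nabla G(\phi^{(l)})$ sum to zero and vanish on the columns $j\ge1$. Together with $\eta_{i0}\le\bar u_i\le m_i$, this gives

$$
\mathrm{viol}^{(l)}\le r^{(l)}\le2\chi^{(l)},\qquad |g_i|\le m_i,\qquad \langle\nabla G(\phi^{(l)}),\phi\rangle=\sum_ig_i(x_i-y_0)\ \text{ for every }\phi.\tag{2.2}
$$

Next, set

$$
G^*=\inf G,\qquad E(\phi)=G(\phi)-G^*,\qquad P(\phi)=\langle\nabla G(\phi),\phi\rangle-G(\phi).
$$

Then

$$
0\le\langle C,\gamma(\phi)\rangle-P(\phi)\le2\varepsilon,\qquad 0\le G^*+W^*\le2\varepsilon.\tag{2.3}
$$

The first estimate follows from $0\le\ln(1+e^t)-t\sigma(t)\le\ln2$. The second follows from $0\le\ln(1+e^t)-t_+\le\ln 2$ and linear programming duality.

The next lemma adapts known properties of the classical algorithm. For (c) see [11], and for (d) see [13].

**Lemma 2.1.** *For $l\ge1$:*

(a) *If the initial vectors $y$ of two runs differ coordinatewise by numbers in $[a,b]$, then so do their potentials after $l$ iterations.*

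(b) $G(\phi^{(l+1)})\le G(\phi^{(l)})-\varepsilon(\chi^{(l)})^2$.

(c) $r^{(l+1)}\le r^{(l)}$.

(d) $G(\phi^{(l)})\le G(\tilde\phi)+r^{(l)}\|y^{(0)}-\tilde y\|$ *for every $\tilde\phi=(\tilde x,\tilde y)$.*

*Proof.* (a) The root of a row equation is nondecreasing in $y$ and commutes with adding a constant to $y$. The same holds for the column equations as functions of $x$.

(b) For fixed $y$, the function $G$ is separable in $x$, and $\partial_{x_i}^2G\le(m_i+\eta_{i0})/(4\varepsilon)\le m_i/(2\varepsilon)$. So minimizing over $x_i$ gains at least $\varepsilon g_i^2/m_i$.

(c) Solve the equations one at a time. Removing a residual $a$ changes the entries of one row or column in a common direction, by $|a|$ in total. The other residuals therefore change by at most $|a|$ in $\ell^1$.

(d) Let $\tilde\phi^{(l)}$ be the run started at $\tilde\phi$. Then $G(\tilde\phi^{(l)})\le G(\tilde\phi)$. Convexity gives $G(\phi^{(l)})-G(\tilde\phi^{(l)})\le r^{(l)}\|\phi^{(l)}-\tilde\phi^{(l)}\|$, and (a) finishes the proof. ∎

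## 3. Complexity Analysis of the GAS Algorithms

Fix $\alpha\in\{1,1/2\}$, and read $0^{-\alpha}$ as $\infty$. The following two theorems are our main results. They hold with a sufficiently large absolute constant $K$.

**Theorem 3.1 (marginal error).** *Let $0<\delta\le1$ and $\varepsilon\ln(N/\delta)\le1/10$. Put*

$$
D=\min\{N,\mu^{-\alpha},\delta^{-\alpha}\}.
$$

(a) *On every instance in $\mathcal C_\alpha(N,\mu)$, we have $\mathrm{viol}^{(l)}\le r^{(l)}\le\delta$ for all $l\ge KD/(\varepsilon\delta)$.*

(b) *If $D\ge K$, some instance in $\mathcal C_\alpha(N,\mu)$ has $\mathrm{viol}^{(l)}>\delta$ for all $1\le l\le D/(K\varepsilon\delta)$. Its cost is the squared distance between sites located at two points of the line. For $\alpha=1/2$, its capacities are constant.*

**Theorem 3.2 (cost error).** *Let $0<\tau\le1/(K\ln N)$. Put*

$$
D'=\min\{N,\mu^{-1}\}\ \text{ if }\alpha=1,\qquad D'=\min\{N,\mu^{-1/2},\tau^{-1}\}\ \text{ if }\alpha=\tfrac12 .
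$$

(a) *There are $\varepsilon$ and $\delta$, depending only on $(\alpha,N,\mu,\tau)$, with the following property. On every instance in $\mathcal C_\alpha(N,\mu)$, the stopping rule $\chi^{(l)}\le\delta/2$ is met within $K(D'/\tau)^2$ iterations. The output satisfies $|W^{(l)}-W^*|\le\tau$ and $\mathrm{viol}^{(l)}\le\tau$.*

(b) *If $D'\ge K$, then for every $\varepsilon>0$ some instance in $\mathcal C_\alpha(N,\mu)$ has $|W^{(l)}-W^*|>\tau$ for all $1\le l\le(D'/\tau)^2/K$. For $\alpha=1/2$, its capacities are constant.*

We prove the parts (a) here, using two lemmas. In both lemmas we assume the hypotheses of Theorem 3.1 and put $\zeta=2\delta^2$. Thus $\varepsilon\le1$, $\|y^{(0)}\|\le1$ and $2e^{-1/\varepsilon}\le\zeta$. For $\rho\ge0$, define the tails

$$
A_\phi(\rho)=\sum_{i:\,|x_i-y_0|>\rho}m_i,\qquad M_\phi(\rho)=\sum_im_i\big(|x_i-y_0|-\rho\big)_+ .
$$

They satisfy $A_\phi\le1$ and $A_\phi(\rho+h)\le M_\phi(\rho)/h$ for $h>0$.

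First, we bound the price of replacing a potential by one of small norm.

**Lemma 3.3 (compression).** *Let $\phi$ be any potential.*

(i) *There is $\tilde\phi$ with $\|\tilde\phi\|\le4(N+1)$ and $G(\tilde\phi)\le G(\phi)+\zeta$.*

(ii) *Let $\rho\ge0$. Let $q=1$, or let $q$ be any positive integer if $\eta$ has rank one. There is $\tilde\phi$ with $\|\tilde\phi\|\le\rho+4q$ and*

$$
G(\tilde\phi)\le G(\phi)+\zeta+\frac2qA_\phi(\rho)-\mu M_\phi(\rho+4q).
$$

*With $\mu$ replaced by $0$, both statements also hold for $G-\langle\nabla G(\phi'),\cdot\rangle$, for any potential $\phi'$.*

*Proof.* Translate $\phi$ so that $y_0=0$. Extend the plan $\bar\gamma$ of (2.1) by its idle column. Then $G(\phi)=\sum_{i,j\ge0}f_{ij}(x_i-y_j)$, where

$$
f_{ij}(d)=\varepsilon\eta_{ij}\ln\big(1+e^{(d-C_{ij})/\varepsilon}\big)-\bar\gamma_{ij}d .
$$

Put $a_{ij}=\min\{\bar\gamma_{ij},\eta_{ij}-\bar\gamma_{ij}\}\ge0$, so that $a_{i0}\ge\mu m_i$. Let $\vartheta(t)=\min\{1,e^{(1-t)/\varepsilon}\}$. Since $C_{ij}\in[0,1]$,

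$$
\operatorname{sign}(d)\,f_{ij}'(d)\ge a_{ij}-\eta_{ij}\vartheta(|d|)\qquad(d\ne0).\tag{3.1}
$$

Given a closed set $Q\subset\mathbb R$ containing $0$, let

$$
B=\{t:\operatorname{dist}(t,Q)\le2\},\qquad \pi(t)=\int_0^t\mathbf 1_B .
$$

Define $\tilde\phi$ by applying $\pi$ to each coordinate of $\phi$. The new difference $\tilde d=\pi(x_i)-\pi(y_j)$ lies between $0$ and $d=x_i-y_j$. By (3.1),

$$
f_{ij}(\tilde d)-f_{ij}(d)\le\eta_{ij}\int_{|\tilde d|}^{|d|}\vartheta(t)\,dt-a_{ij}\big(|d|-|\tilde d|\big).
$$

The integral is at most $1+\varepsilon\le2$.

Suppose the closed interval between $x_i$ and $y_j$ meets $Q$, as it always does for $j=0$. Then either it lies in $B$ and $\tilde d=d$, or it contains a subinterval of $B$ of length $2$ and $|\tilde d|\ge2$. In both cases the integral is at most $e^{-1/\varepsilon}$. Let $U$ be the total capacity of the remaining pairs. Summing gives

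$$
G(\tilde\phi)\le G(\phi)+\zeta+2U-\mu\sum_im_i\big(|x_i|-|\pi(x_i)|\big).\tag{3.2}
$$

For (i), take $Q=\{0,x_1,\dots,x_N\}$. Then $U=0$ and $|\pi|\le4(N+1)$.

For (ii), let $t_1,\dots,t_{q-1}$ be the $q$-quantiles of the numbers $|x_i|>\rho$, weighted by $m_i$. Omit them if there are no such numbers. Take $Q=[-\rho,\rho]\cup\{\pm t_1,\dots,\pm t_{q-1}\}$. Then $|\pi|\le\rho+4q$, so the sum in (3.2) is at least $M_\phi(\rho+4q)$.

A pair counted in $U$ has $x_i$ and $y_j$ in the same component of $\mathbb R\setminus Q$. For $q=1$ this gives $U\le A_\phi(\rho)$. For any $q$, the rows in one component have weight at most $A_\phi(\rho)/q$. Hence, in the rank-one case, $U\le\sum_jb_jA_\phi(\rho)/q=A_\phi(\rho)/q$.

For the last assertion, repeat the proof with $\bar\gamma=\gamma(\phi')$. ∎

Next, we control the dual and primal errors by the residual.

**Lemma 3.4.** *On every instance in $\mathcal C_\alpha(N,\mu)$ and for every $l\ge1$,*

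$$
E(\phi^{(l)})+|P(\phi^{(l)})+G^*|\lesssim D(\chi^{(l)}+\delta).
$$

*Proof.* Write $g=\nabla G(\phi^{(l)})$ and $\chi=\chi^{(l)}$. Fix $\phi^*$ with $E(\phi^*)\le\zeta$.

*Case 1: $D=N$ or $D=\delta^{-\alpha}$.* Lemma 3.3 compresses any potential to norm $O(D)$ with a loss $O(D\delta)$. If $D=N$, this is part (i). Otherwise use part (ii) with $\rho=0$, taking $q=1$ for $\alpha=1$ and $q=\lceil D\rceil$ for $\alpha=1/2$.

Compress $\phi^*$ to $\tilde\phi$. Lemma 2.1(d) then gives the bound on $E(\phi^{(l)})$.

The function $G'=G-\langle g,\cdot\rangle$ has minimum $-P(\phi^{(l)})$, attained at $\phi^{(l)}$. Evaluating it at $\tilde\phi$ gives

$$
-P(\phi^{(l)})\le G^*+O(D(\chi+\delta)).
$$

Conversely, compress $\phi^{(l)}$ with respect to $G'$, and call the result $\phi''$. Then

$$
-P(\phi^{(l)})\ge G'(\phi'')-O(D\delta)\ge G^*-O(D(\chi+\delta)).
$$

*Case 2: $D=\mu^{-\alpha}$.* Here $\mu\ge\delta$. Let $h=\lceil4D\rceil$ and $H=5h$. Take $q=1$ for $\alpha=1$ and $q=h$ for $\alpha=1/2$. Then $\mu qh\ge4$ and $H\ge h+4q$.

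Apply Lemma 3.3(ii) to any $\phi$, with the thresholds $0$ and $\rho+h$. Since $G(\tilde\phi)\ge G^*$, we obtain

$$
M_\phi(H)\le\frac{E(\phi)+\zeta}\mu+\frac h2,\qquad M_\phi(\rho+H)\le\frac{E(\phi)+\zeta}\mu+\frac12M_\phi(\rho).
$$

By induction,

$$
M_\phi(kH)\le\frac{2(E(\phi)+\zeta)}\mu+h2^{-k}\qquad(k\ge1).\tag{3.3}
$$

We now transfer the tail bound from $\phi^*$ to $\phi^{(l)}$, whose own gap may be large. Compress $\phi^*$ with threshold $kH+h$. By (3.3), the result $\phi_k$ satisfies

$$
\|\phi_k\|\le(k+1)H,\qquad E(\phi_k)\le2\zeta+\frac\mu2M_{\phi^*}(kH)\le4\zeta+\mu h2^{-k-1}.
$$

The run started at $\phi_k$ keeps this bound on $E$. By Lemma 2.1(a), its $l$-th iterate is within $(k+1)H+1$ of $\phi^{(l)}$. So the quantities $x_i-y_0$ in the two runs differ by at most $5kH$. Applying (3.3) to that iterate gives

$$
M_\phi(6kH)\le\frac{10\zeta}\mu+2h2^{-k}\qquad(k\ge1)\tag{3.4}
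$$

for $\phi=\phi^{(l)}$. By (3.3), this also holds for $\phi=\phi^*$.

Let $\phi$ be either of these two potentials, and put $\xi_i=|x_i-y_0|$. Let $k_0\ge1$ be the least integer with $h2^{-k_0}\le\zeta/\mu$. By (3.4),

$$
A_\phi(6(k+1)H)\le2^{-k}\quad(1\le k<k_0),\qquad M_\phi(6k_0H)\le12\zeta/\mu\le24\delta .
$$

Moreover,

$$
\xi_i\le12H+6H\sum_{k=1}^{k_0-1}\mathbf 1\{\xi_i>6(k+1)H\}+(\xi_i-6k_0H)_+ .
$$

Multiply by $|g_i|$ and sum over $i$. Use Cauchy–Schwarz on the first two terms and $|g_i|\le m_i$ on the last. By (2.2),

$$
|\langle g,\phi\rangle|\le12H\chi+6H\chi\sum_{k\ge1}2^{-k/2}+24\delta\lesssim D(\chi+\delta).
$$

The lemma follows from $E(\phi^{(l)})\le\zeta+\langle g,\phi^{(l)}-\phi^*\rangle$ and $P(\phi^{(l)})+G^*=\langle g,\phi^{(l)}\rangle-E(\phi^{(l)})$. ∎

We also use a standard fact, proved by taking reciprocals. If $(a_l)$ is nonincreasing, $b>0$, and $a_{l+1}\le a_l-ba_l^2$ for every $1\le l\le k$ with $a_l>0$, then

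$$
a_{k+1}\le\frac1{bk}.\tag{3.5}
$$

*Proof of Theorem 3.1(a).* Suppose that $\chi^{(l)}>\delta/2$ for $1\le l\le L$, and write $E_l=E(\phi^{(l)})$. For these $l$, Lemma 3.4 gives $E_l\le K_1D\chi^{(l)}$ with an absolute constant $K_1$. Lemma 2.1(b) then gives

$$
E_l-E_{l+1}\ge\varepsilon\max\Big\{\frac{E_l^2}{K_1^2D^2},\frac{\delta^2}4\Big\}.
$$

Let $k=\lceil D/(\varepsilon\delta)\rceil$. If $L>k$, then (3.5) yields

$$
(L-k)\frac{\varepsilon\delta^2}4\le E_{k+1}\le\frac{K_1^2D^2}{\varepsilon k}\le K_1^2D\delta .
$$

Hence $\chi^{(l)}\le\delta/2$ for some $l\lesssim D/(\varepsilon\delta)$. By (2.2) and Lemma 2.1(c), $r^{(l)}\le\delta$ from then on. ∎

*Proof of Theorem 3.2(a).* Take $\varepsilon=\tau/\Lambda$ and $\delta=\tau/(\Lambda D')$, with a large absolute constant $\Lambda$. Since $1\le D'\le N$,

$$
\varepsilon\ln(N/\delta)\le\frac\tau\Lambda\ln\frac{\Lambda N^2}\tau\le\frac{\ln\Lambda+3}\Lambda\le\frac1{10}.
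$$

We have $D\le D'$ except possibly when $\alpha=1/2$ and $D'=1/\tau$. In that case $D\le\delta^{-1/2}=\sqrt\Lambda D'$.

By the preceding proof, the stopping rule is met within $O(\Lambda^{5/2}(D'/\tau)^2)$ iterations. At that point $\mathrm{viol}^{(l)}\le\delta\le\tau$. Lemma 3.4 and (2.3) give $|W^{(l)}-W^*|\lesssim D\delta+\varepsilon\le2\tau/\sqrt\Lambda$. So the cost error is at most $\tau$ if $\Lambda$ is large enough. ∎

## 4. Hard Instances

In this section, we construct one family of feasible sets and equip it with two costs, one for each lower bound.

### 4.1. The Chain

Let $3\le n\le N/2$. Divide $\{1,\dots,N\}$ into *levels* $1,\dots,n$, used for both factories and markets. Each interior level has $\lfloor N/(2n)\rfloor$ indices. Levels $1$ and $n$ share the rest as equally as possible. The fraction $w_k$ of indices in level $k$ satisfies $w_k\ge1/(4n)$, and $w_1,w_n\ge1/4$.

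All data will be constant on levels and on blocks, and hence so will the iterates. From now on, the subscripts $k,p$ refer to levels. Masses and capacities denote totals, while costs and potentials denote common values. Set

$$
\eta_{kp}=\begin{cases}w_kw_p,&\alpha=\tfrac12,\\[4pt] \dfrac{w_kw_p}2+\dfrac{\mathbf 1\{k-p\in\{0,1\}\}}{2(2n-1)},&\alpha=1,\end{cases}\qquad\qquad \nu=\frac{n^{-1/\alpha}}{256}.
$$

For $\alpha=1/2$, every route has capacity $N^{-2}$. In both cases, the diagonal blocks and the *links* $(k,k-1)$ have capacity at least $16\nu$. Also $\eta_{11},\eta_{nn}\ge1/32$.

Define a reference plan by

$$
\gamma^\circ_{kp}=\begin{cases}\eta_{kp},&k\ge p+2\quad\text{(full blocks)},\\ \eta_{kk}/2,&k=p\quad\text{(half-full blocks)},\\ 0,&k=p+1\text{ or }k<p\quad\text{(empty blocks)}.\end{cases}
$$

Let $u^\circ_k$ be its row totals, and take its column totals as the demands $v_p$. Fix $0<\beta\le\nu$. The production intervals are

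$$
[\hat u_1,\bar u_1]=[u_1^\circ-\beta-2\nu,\ u_1^\circ-\beta+2\nu],
$$

$$
\hat u_k=u_k^\circ+\beta\mathbf 1\{k=n\},\qquad\bar u_k=\hat u_k+2\nu m_k\qquad(k\ge2).
$$

Since $8\nu\le u^\circ_k\le m_k-8\nu$, the inequalities of Section 2.1 hold.

The instance is feasible with margin $\nu$. To see this, start from $\gamma^\circ$. For each $k\ge2$, move the mass $\beta+\nu\sum_{p\ge k}m_p\le2\nu$ from block $(k-1,k-1)$ to the link $(k,k-1)$. This preserves the demands and respects the capacities. Level $k\ge2$ now produces $\hat u_k+\nu m_k$, and level $1$ produces $u_1^\circ-\beta-\nu(1-m_1)$. Both satisfy (2.1) with $\mu=\nu$.

We complete $\gamma^\circ$ with an idle column. Its block $(1,0)$, of capacity $4\nu$, is half full, and its blocks $(k,0)$ with $k\ge2$ are full. Then $\gamma^\circ$ satisfies all column equations, including the idle one. Its only row residuals are $\beta$ at level $1$ and $-\beta$ at level $n$.

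The first lemma shows that correcting this small error requires every link.

**Lemma 4.1.** *Suppose a plan $\gamma$ meets the demands and capacities, and violates the production bounds by at most $\theta$ in total. Then, for $2\le k\le n$,*

$$
\gamma_{k,k-1}\ge\beta-\theta,\qquad \gamma_{k-1,k-1}\le\tfrac12\eta_{k-1,k-1}-(\beta-\theta).
$$

*Proof.* Let $I$ be the set of factories of levels at least $k$. They produce at least $\beta-\theta$ more under $\gamma$ than under $\gamma^\circ$. The two plans meet the same demands. So, for any set $J$ of markets,

$$
(\gamma-\gamma^\circ)(I\times J^c)-(\gamma-\gamma^\circ)(I^c\times J)\ge\beta-\theta .
$$

First let $J$ consist of the levels at least $k$. All blocks of $I^c\times J$ are empty, and all blocks of $I\times J^c$ are full except the link $(k,k-1)$. This gives the first inequality.

Now let $J$ consist of the levels at least $k-1$. All blocks of $I\times J^c$ are full, and all blocks of $I^c\times J$ are empty except $(k-1,k-1)$. This gives the second. ∎

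Call a potential $\phi^\circ$ *compatible* if it is constant on levels, has $y_0^\circ=0$, and satisfies the following conditions, also in the idle column:

$$
x_k^\circ-y_p^\circ-C_{kp}\ \begin{cases}\ge1/5&\text{on full blocks},\\=0&\text{on half-full blocks},\\\le-1/5&\text{on empty blocks}.\end{cases}
$$

The second lemma shows that a run started at such a potential moves slowly at all times.

**Lemma 4.2.** *Suppose $\phi^\circ$ is compatible and $\omega:=e^{-1/(5\varepsilon)}\le\beta^2$. Then $\|\nabla G(\phi^\circ)\|_1\le3\beta$, and every iteration of the run started at $\phi^\circ$ moves each coordinate by at most $170\varepsilon\beta$.*

*Proof.* On each block, $\gamma(\phi^\circ)$ and $\gamma^\circ$ differ by at most $\omega$ times the capacity. Their total difference is at most $2\omega\le2\beta\nu$. Thus $\|\nabla G(\phi^\circ)\|_1\le2\beta+4\omega\le3\beta$.

For $0\le t\le1$ we have $\sigma(t)-\frac12=\frac12-\sigma(-t)\ge t/5$. So shifting $x_k^\circ$ by $\pm\varepsilon t$ changes the row total by at least $\eta_{kk}t/5$ in the corresponding direction. The row residual of level $k$ has absolute value at most

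$$
\beta\mathbf 1\{k\in\{1,n\}\}+2\beta\nu\le33\beta\eta_{kk}.
$$

Since $165\beta\le1$, the first row step moves $x$ by at most $165\varepsilon\beta$.

Each level of markets, and the idle column, has residual at most $2\beta\nu$ at $\phi^\circ$. Each also contains a half-full block of capacity at least $4\nu$. Solving its equation at $x^\circ$ would therefore move its potential by at most $5\varepsilon\beta$. This root is $1$-Lipschitz in $x$, so the first iteration moves $y$ by at most $170\varepsilon\beta$.

Finally, apply Lemma 2.1(a) to this run and to the same run advanced by one iteration. ∎

### 4.2. Marginal Error

*Proof of Theorem 3.1(b).* Take $n=\lfloor D/512\rfloor$ and $\beta=2\delta$. Then $\nu\ge2D^{-1/\alpha}\ge2\max\{\mu,\delta\}$. So $\beta\le\nu$, and the chain has margin $\mu$. Also $\omega\le\delta^2\le\beta^2$.

Place the factories and markets of level $k$ at the point $k\bmod2$, and use the squared distance. Thus $C_{kp}=1$ if $k-p$ is odd, and $C_{kp}=0$ otherwise. Let

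$$
x_k^\circ=y_k^\circ=\tfrac25(k-1)\quad(1\le k\le n),\qquad y_0^\circ=0 .
$$

The number $\frac25(k-p)-C_{kp}$ equals $0$ on the diagonal and $-3/5$ on the links. It is at least $1/5$ for $k\ge p+2$, and at most $-2/5$ for $k<p$. In the idle column the corresponding number is $\frac25(k-1)$. Hence $\phi^\circ$ is compatible.

The coordinates of $y^{(0)}-y^\circ$ lie in $[-\frac25(n-1),1]$. Lemmas 2.1(a) and 4.2 therefore give

$$
x_n^{(l)}-x_1^{(l)}\le\tfrac45(n-1)+1+340\,l\varepsilon\beta.\tag{4.1}
$$

Suppose that $\mathrm{viol}^{(l)}\le\delta$. By Lemma 4.1, each link $(k,k-1)$ carries at least $\delta$, and each block $(k-1,k-1)$ is less than half full. Since $\sigma(t)\le e^t$,

$$
x_k^{(l)}-y_{k-1}^{(l)}\ge1-\varepsilon\ln(1/\delta)\ge\tfrac9{10},\qquad y^{(l)}_{k-1}>x^{(l)}_{k-1}\qquad(2\le k\le n).\tag{4.2}
$$

Summing gives $x_n^{(l)}-x_1^{(l)}\ge\frac9{10}(n-1)$. Comparison with (4.1) yields

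$$
l\ge\frac{n-11}{6800\,\varepsilon\delta},
$$

which proves the claim when $K$ is large. ∎

### 4.3. Cost Error

An infeasible plan can have the right cost by accident, so this bound needs a separate argument.

*Proof of Theorem 3.2(b).* We may assume that $\tau\ln N$, $\tau$ and $\mu$ are below any fixed absolute constant.

*Case 1: $\varepsilon>18\tau$.* Here the regularization bias is too large. Let $b=\lfloor N/2\rfloor$ and $a=\min\{\varepsilon,1\}$. Take

$$
\eta_{ij}=N^{-2},\qquad v_j=bN^{-2},\qquad[\hat u_i,\bar u_i]=[0,1/N],\qquad C_{ij}=a\mathbf 1\{(i-j)\bmod N\ge b\}.
$$

Filling the zero-cost routes shows that $W^*=0$ and that the instance has margin $1/3$.

By cyclic symmetry, each iterate has equal $x_i$ and equal $y_1,\dots,y_N$. It therefore fills a fraction $\sigma(t)$ of each zero-cost route and a fraction $\sigma(t-a/\varepsilon)$ of each other route, for some $t$. The column equations force $\sigma(t)\ge b/N\ge1/3$, so $\sigma(t-a/\varepsilon)\ge\sigma(t)/e>1/9$. The costly routes hold at least half of the capacity. Hence $W^{(l)}>a/18>\tau$ for every $l\ge1$.

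*Case 2: $\varepsilon\le18\tau$.* Use the chain with $n=\lfloor D'/10^5\rfloor$ and $\beta=160\tau/n$. Then $\nu\ge\mu$. We also have $\beta\le\nu$: for $\alpha=1$ because $\tau$ is small, and for $\alpha=1/2$ because $n\tau\le10^{-5}$. Since $\varepsilon\ln(N/\tau)\le18\tau\ln(N/\tau)\le1/10$, we have $\varepsilon\ln N\le1/10$ and $\omega\le\beta^2$.

For $p\ge1$, let the cost be $0$ on full blocks and $1$ on empty blocks. On the diagonal, let $C_{11}=0$ and $C_{kk}=1/2$ for $k\ge2$. The potential with $y^\circ=0$, $x_1^\circ=0$ and $x_k^\circ=1/2$ for $k\ge2$ is compatible. In fact $|x^\circ_k-y^\circ_p-C_{kp}|\ge1/2$ on all full and empty blocks. By Lemmas 2.1(a) and 4.2,

$$
\|\phi^{(l)}-\phi^\circ\|\le\tfrac1{10}+170\,l\varepsilon\beta.\tag{4.3}
$$

Let $W^\circ=\langle C,\gamma^\circ\rangle$. Every plan that meets the demands satisfies

$$
\langle C,\gamma\rangle-W^\circ=\sum_{p\ge1}\sum_{k\ne p}(C_{kp}-C_{pp})(\gamma_{kp}-\gamma^\circ_{kp}).\tag{4.4}
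$$

If the plan respects the capacities, each term is nonnegative. The links have coefficient at least $1/2$. So Lemma 4.1 with $\theta=0$ gives

$$
W^*\ge W^\circ+\tfrac12(n-1)\beta.\tag{4.5}
$$

It remains to show that $W^{(l)}$ stays close to $W^\circ$. Put $l_0=\lfloor1/(6800\varepsilon\beta)\rfloor$. Since $\varepsilon\beta$ is small, $l_0\ge1$ and $1/(\varepsilon l_0)\lesssim\beta$.

For $l\le2l_0$, the right side of (4.3) is at most $3/20$. Hence $x_k^{(l)}-y_p^{(l)}-C_{kp}$ is still at least $1/5$ on full blocks and at most $-1/5$ on empty blocks. By (4.4), $W^{(l)}\le W^\circ+\omega\le W^\circ+\beta$.

For larger $l$, we first bound the residual. Let $a_l=G(\phi^{(l)})-G(\phi^\circ)$. Lemma 2.1(d) gives $a_l\le r^{(l)}/10\le\chi^{(l)}$. By Lemma 2.1(b) and (3.5),

$$
a_{l_0+1}\le\frac1{\varepsilon l_0}\lesssim\beta .
$$

Convexity, Lemma 4.2 and (4.3) give $a_{2l_0+1}\ge-3\beta$. Consequently,

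$$
\varepsilon\sum_{l=l_0+1}^{2l_0}(\chi^{(l)})^2\le a_{l_0+1}-a_{2l_0+1}\lesssim\beta .
$$

So some term has $\chi^{(l)}\lesssim\beta$. By Lemma 2.1(c), $r^{(l)}\lesssim\beta$ for all $l\ge2l_0$.

Convexity of $G$ at $\phi^\circ$ also gives

$$
P(\phi^{(l)})\le P(\phi^\circ)+\big\langle\nabla G(\phi^{(l)})-\nabla G(\phi^\circ),\phi^{(l)}\big\rangle .
$$

By (2.3), $P(\phi^\circ)\le W^\circ+\omega$. For $l\ge2l_0$, both gradients have $\ell^1$ norm $O(\beta)$, and (4.3) bounds $\|\phi^{(l)}\|$. Using (2.3) again and combining the two ranges of $l$, we find an absolute constant $K_2$ with

$$
W^{(l)}\le W^\circ+2\varepsilon+K_2\beta(1+l\varepsilon\beta)\qquad(l\ge1).
$$

Let $K$ be large enough that $n\ge8K_2+4$. For $l\le n/(8K_2\varepsilon\beta)$, comparison with (4.5) gives

$$
W^*-W^{(l)}\ge\tfrac14n\beta-2\varepsilon\ge40\tau-36\tau>\tau .
$$

Finally, $n/(\varepsilon\beta)\ge n^2/(2880\tau^2)\gtrsim(D'/\tau)^2$. ∎

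## 5. Application: The Setting of Fan, Wu and Wu

We first consider the test problems of [6], with costs scaled to $[0,1]$. They start from positive probability vectors $u,v$ and use $\bar u=au$ with $a>1$, a lower bound $\hat u\le u$, and $\eta=2\bar uv^T$. These capacities have rank one. Put

$$
t=\frac{1-\sum_i\hat u_i}{a-\sum_i\hat u_i}.
$$

The plan $(\hat u+t(\bar u-\hat u))v^T$ is feasible. Since $m_i=2au_i$ before normalization and $\bar u_i-\hat u_i\ge(a-1)u_i$, this plan gives the margin

$$
\mu=\frac{a-1}{2a}\min\{t,1-t\}.
$$

For the typical values $a=1.5$ and $\sum_i\hat u_i=1/2$, this is $1/12$. Whenever $\varepsilon\ln(N/\delta)\le1/10$, Theorem 3.1(a) then gives $O(1/(\varepsilon\delta))$ iterations for both algorithms, independently of $N$ and of the smallest mass. Thus these experiments lie in the regime where the classical bound remains valid.

We next consider the assumption $\gamma_{ij}\ge\eta_{ij}/c$ in [6, Section 3.3]. On the instance of Section 4.2, any iterate with violation at most $\delta$ has $x_1-y_{n-1}\le-\frac9{10}(n-2)$, by (4.2). Therefore

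$$
\ln c\ge\frac{9(n-2)}{10\varepsilon}\gtrsim\frac D\varepsilon .
$$

The constant $c$ can thus be as large as $e^{\Omega(N/\varepsilon)}$, even with constant capacities and a bounded quadratic cost. Our lower bounds are consistent with the estimate of [6], in which the term $\ln c$ accounts for the slowdown.

## 6. Conclusions and Outlook

For normalized instances and small fixed regularization, we have obtained matching worst-case bounds for GAS-I and GAS-II. The upper bounds need no assumption on the iterates. Capacities multiply the classical bound for the marginal error by $D$, which is, up to a constant, the length of the hard chain. For the cost, the corresponding length enters twice, because both the time per unit of marginal accuracy and the required accuracy grow with it. A production margin limits this length to order $\mu^{-1}$ in general, and to order $\mu^{-1/2}$ for rank-one capacities.

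The lower bounds concern these two algorithms with a fixed $\varepsilon$, and the constants have not been optimized. It remains to determine how much of the loss can be removed by momentum or by decreasing $\varepsilon$ during the run.
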